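# Simple Linkage: A Short Proof of Its Asymptotic Comparison with Multi-Level Single-Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli and Schoen (1996) gave an asymptotic lower bound on the probability that Simple Linkage starts a local search from a sample point, given that Multi-Level Single-Linkage does so at some time. We give a short proof in their setting: uniform sampling, a fixed batch size, a positive tolerance in the comparison of function values, and no search started near the boundary. The proof rests on one product formula and on the fact that a monotone sequence crosses a given level at most once.

In the same setting, a refinement of the argument gives the exact limit of this probability.

**Key words:** Simple Linkage, Multi Level Single Linkage, nearest neighbors, level crossings

## Introduction and definitions

Let $f$ be a continuous function to be maximized over $\Omega=[0,1]^d$, and let $X_1,X_2,\ldots$ be independent uniform points of $\Omega$. We compare two rules for selecting, from this same sample, the starting points of local searches.

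The model is that of (Locatelli and Schoen, 1996). Two constants $\epsilon>0$ and $0<\rho<1/2$ are fixed, and only points of $\Omega_\rho=[\rho,1-\rho]^d$ may be selected. Call $X_j$ a *competitor* of $X_i$ if $j\ne i$ and $f(X_j)+\epsilon\ge f(X_i)$. It is convenient to describe thresholds by volumes, so we write $B_i(u)$ for the Euclidean ball with center $X_i$ and volume $u$. Given $\sigma,\sigma_M>0$, put

$$s=\sigma_M,\qquad \beta=\frac{\sigma_M}{\sigma},\qquad v_x=\frac{s\log x}{x},\qquad a_i=\frac{\sigma\log i}{i}=\frac{v_i}{\beta}.$$

The function $v_x$ is decreasing for real $x\ge3$.

### Simple Linkage

Simple Linkage (SL) belongs to the Random Linkage family of (Locatelli and Schoen, 1999). It examines $X_i\in\Omega_\rho$ only once, and selects it if $B_i(a_i)$ contains no competitor $X_j$ with $j<i$. We denote this event by $S_i$.

### Multi Level Single Linkage

Multi Level Single Linkage (MLSL) is due to (Rinnooy Kan and Timmer, 1987); the tolerance $\epsilon$ was added by Locatelli and Schoen. A batch size $N\ge1$ is fixed, and its multiples are called *epochs*. The point $X_i\in\Omega_\rho$ is selected if, at some epoch $k\ge i$, the ball $B_i(v_k)$ contains no competitor $X_j$ with $j\le k$. We denote this event by $M_i$. **Throughout, the indices $k$ and $m$ run over epochs only.**

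For large $i$ both rules are purely geometric. Indeed, if $X_i\in\Omega_\rho$, all the balls above lie in $\Omega$, and by uniform continuity any other sample point in them is a competitor. Let $Q$ denote probability conditional on $X_i\in\Omega_\rho$. Since both $S_i$ and $M_i$ imply this condition,

$$P(S_i\mid M_i)=Q(S_i\mid M_i),\qquad P(S_i)\le Q(S_i),\qquad P(M_i)\le Q(M_i).$$

For $n\ge i$, let $V_n$ be the volume of a ball of radius $\min\{\|X_j-X_i\|:j\le n,\ j\ne i\}$. We omit its dependence on $i$ from the notation. The sequence $V_n$ is non-increasing and, up to $Q$-null sets,

$$S_i=\{V_i>a_i\},\qquad M_i=\bigcup_{k\ge i}A_k,\qquad\text{where } A_k=\{V_k>v_k\}.$$

## 1. Asymptotic comparison between SL and MLSL

We prove the following two results for the model just described.

**THEOREM 1.** *If $\beta>1$ and $\sigma>0$, then*

$$\liminf_{i\to\infty}P(S_i\mid M_i)\ \ge\ \frac{\beta^{\beta\sigma}-1}{\beta^{\beta\sigma}-1+\beta}.$$

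**THEOREM 2.** *If $\sigma,\sigma_M>0$, then $P(\neg S_i\mid\neg M_i)\to1$ as $i\to\infty$.*

These are Theorems 1 and 2 of (Locatelli and Schoen, 1996). There both also assume $\sigma>1$, and the second assumes $\beta>1$ and $\sigma_M>2$ as well.

The proofs use one family of events. For $k\ge i$ and $0<u\le v_k$, let

$$J_k(u)=\{V_k>v_k,\ V_{k+N}\le u\}.$$

This says that the $k-1$ other points sampled by time $k$ miss $B_i(v_k)$, and that the next batch hits $B_i(u)$. The two requirements concern different sample points. Hence, with $w_k=Nv_kk^{-s}$,

$$Q(J_k(u))=(1-v_k)^{k-1}\bigl(1-(1-u)^N\bigr)\sim\frac{u}{v_k}\,w_k \tag{1}$$

as $k\to\infty$, uniformly in $u$. Moreover, with $g(x)=x^{-s}\log x$, we have for each fixed $c\ge1$

$$\sum_{k\ge ci}w_k\sim c^{-s}g(i)\qquad(i\to\infty). \tag{2}$$

The elementary calculus behind these two equivalences is given in Lemma 4 in the Appendix.

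*Proof of Theorem 1.* Since $Q(A_k)=(1-v_k)^{k-1}\to0$, almost surely every run of consecutive epochs at which $A_k$ occurs comes to an end. At the last epoch $k$ of a run we have $V_k>v_k$ and $V_{k+N}\le v_{k+N}\le v_k$. Thus, for every $x\ge i$, up to a null set,

$$\bigcup_{k\ge x}A_k\ \subseteq\ \bigcup_{k\ge x}J_k(v_k). \tag{3}$$

From the definition of the thresholds,

$$v_k/\beta\le a_i\le v_k\qquad\text{for } i\le k<\beta i. \tag{4}$$

For these $k$ the event $A_k$ implies $S_i$, because $V_i\ge V_k>v_k\ge a_i$. So $M_i\setminus S_i$ requires $A_k$ for some $k\ge\beta i$, and (1)–(3) give

$$Q(M_i\setminus S_i)\le\sum_{k\ge\beta i}Q(J_k(v_k))\sim\beta^{-s}g(i). \tag{5}$$

Next consider the events $J_k(a_i)$ with $i\le k<\beta i$. Each is contained in $A_k$, hence in $S_i\cap M_i$. They are *disjoint*: on $J_k(a_i)$ we have $V_k>a_i\ge V_{k+N}$, and a non-increasing sequence crosses the level $a_i$ at most once. By (4), (1) and (2),

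$$Q(S_i\cap M_i)\ge\sum_{i\le k<\beta i}Q(J_k(a_i))\ge\sum_{i\le k<\beta i}Q(J_k(v_k/\beta))\sim\frac{1-\beta^{-s}}{\beta}\,g(i). \tag{6}$$

The ratio $p/(p+q)$ increases with $p$ and decreases with $q$. Therefore (5) and (6) yield

$$\liminf_{i\to\infty}Q(S_i\mid M_i)\ge\frac{(1-\beta^{-s})/\beta}{(1-\beta^{-s})/\beta+\beta^{-s}}=\frac{\beta^s-1}{\beta^s-1+\beta}.$$

As $s=\beta\sigma$, this is the claim. ∎

*Proof of Theorem 2.* By (1)–(3), $Q(M_i)\le(1+o(1))g(i)\to0$. Also $Q(S_i)=(1-a_i)^{i-1}\le e^{-(i-1)a_i}\to0$. Hence

$$P(S_i\mid\neg M_i)\le \frac{P(S_i)}{1-P(M_i)}\to0.\qquad∎$$

### 1.1. Relation to earlier work

The only earlier proof of Theorem 1 known to us is the original one. It decomposes $M_i$ according to the *first* epoch at which $A_k$ occurs, so it has to control the decisions taken at all previous epochs. This is done by a conditional exchangeability estimate (Lemma 4 there). It also needs the asymptotic probability of $A_k\setminus A_{k-N}$, which involves a difference of two nearly equal terms (Lemma 6 there), and a separate term for the initial epoch.

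These three steps disappear when one looks at the batch that *follows* a favorable epoch. That batch is independent of the past, so (1) is a product, and the disjointness needed in (6) holds on every sample path.

Other ingredients come from Locatelli and Schoen and are reproved here. They are the cut at $\beta i$, the estimate for an empty ball, and the tail sum (2), which correspond to their Lemmas 3, 5 and 7. The deduction of Theorem 2 is also theirs, except that they quote the convergence of $P(S_i)$ and $P(M_i)$ to zero as known.

Covering a union by the ends of its runs, as in (3), is the idea behind the extension of the Borel–Cantelli lemma in (Barndorff-Nielsen, 1961); see also (Balakrishnan and Stepanov, 2021). The weights $w_k=Nv_ke^{-kv_k}$ are, up to the factor $N$, the terms of the Robbins–Siegmund series for partial maxima (Klass, 1985). No result of these papers is assumed in our proofs.

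## 2. The exact limit for a generalized Simple Linkage

This section is not needed for Theorems 1 and 2. It shows that the factor $1/\beta$ in (6) can be removed by adding one more independent event. As in Section 2 of (Locatelli and Schoen, 1996), we allow SL to use a parameter $\sigma_i>0$ at step $i$. Thus $a_i=v_i/\beta_i$ with $\beta_i=\sigma_M/\sigma_i$, and the rest of the model is unchanged.

**THEOREM 3.** *If $\sigma_M>0$ is fixed and $\beta_i\to\beta\in(0,\infty)$, then*

$$\lim_{i\to\infty}P(S_i\mid M_i)=\max\{0,\ 1-\beta^{-\sigma_M}\}.$$

*Proof.* Fix $c>1$ and $\lambda>1$, and put $M_i(c)=\bigcup_{i\le k<ci}A_k$. For $i\le k<ci$, let $H_k$ be the event that some $X_j$ with $k+N<j\le\lambda k$ lies in $B_i(v_{ci})$. Under $Q$ it is independent of $J_k(v_{\lambda k})$. Since $iv_{ci}\to\infty$, we have, uniformly in $k$,

$$Q(\neg H_k)\le\exp\bigl(-((\lambda-1)i-N-1)\,v_{ci}\bigr)\to0.$$

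On $F_k=J_k(v_{\lambda k})\cap H_k$ the event $A_k$ occurs, but no $A_m$ with $k<m<ci$ does:

- if $m\le\lambda k$, then $V_m\le V_{k+N}\le v_{\lambda k}\le v_m$;
- if $m>\lambda k$, then $H_k$ gives $V_m\le v_{ci}\le v_m$.

The $F_k$ are therefore disjoint subsets of $M_i(c)$. By (1) and $v_{\lambda k}\sim v_k/\lambda$, we have $Q(F_k)\sim w_k/\lambda$ uniformly in $k$. Summing with (2) and then letting $\lambda\downarrow1$, we get

$$\liminf_{i\to\infty}\frac{Q(M_i(c))}{g(i)}\ge1-c^{-s}. \tag{7}$$

We already know that $Q(M_i)\le(1+o(1))g(i)$. Letting $c\to\infty$ in (7) thus shows that

$$Q(M_i)\sim g(i). \tag{8}$$

If $1<c<\beta$, then $c<\beta_i$ for large $i$, and $M_i(c)\subseteq S_i\cap M_i$ as in the proof of Theorem 1. Using (7) and (8) and letting $c\uparrow\beta$, we obtain the required lower bound for $\beta>1$. For $\beta\le1$ the lower bound is trivial.

For the upper bound, fix $c>\max\{1,\beta\}$. Then

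$$(i-1)(a_i-v_{ci})\sim s\left(\frac1\beta-\frac1c\right)\log i\to\infty.$$

Given $X_i$ and $J_k(v_k)$, the points $X_1,\ldots,X_{i-1}$ are independent and uniform on $\Omega\setminus B_i(v_k)$. So, for large $i$ and all $k\ge ci$,

$$Q(S_i\mid J_k(v_k))=\left(\frac{1-a_i}{1-v_k}\right)^{i-1}\le e^{-(i-1)(a_i-v_{ci})}=:\eta_i\to0.$$

By (1)–(3),

$$Q(S_i\cap M_i)\le\sum_{i\le k<ci}Q(J_k(v_k))+\eta_i\sum_{k\ge ci}Q(J_k(v_k))=(1-c^{-s}+o(1))\,g(i).$$

It remains to use (8) and let $c\downarrow\max\{1,\beta\}$. ∎

For $\beta=\sigma=2$ the limit is $15/16$, while Theorem 1 gives the bound $15/17$. Theorem 3 also shows that the limit is zero for constant $\beta\le1$, which Locatelli and Schoen stated without proof, and for $\beta_i\downarrow1$, which they considered likely.

## Conclusions

The bound of Locatelli and Schoen follows from using the events $J_k(u)$ at two levels. At the threshold of MLSL they cover the cases in which MLSL selects a point and SL does not. At the threshold of SL, for epochs before $\beta i$, they are disjoint cases in which both methods select it. A refinement gives the exact limit, which is $1-\beta^{-\sigma_M}$ when $\beta>1$.

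All the results are asymptotic. Like the original theorems, they concern the model with tolerance $\epsilon>0$ and no searches started near the boundary.

## Appendix

**LEMMA 4.** *Let $s>0$ and $N\ge1$ be fixed. As $k\to\infty$, we have $(1-v_k)^{k-1}\sim k^{-s}$, and $1-(1-u)^N\sim Nu$ uniformly for $0<u\le v_k$. Moreover, (2) holds for every fixed $c\ge1$.*

*Proof.* The first two claims follow from

$$(k-1)\log(1-v_k)=-kv_k+O(v_k+kv_k^2)=-s\log k+o(1)$$

and from $1-(1-u)^N=Nu(1+O(u))$.

Since $-g'(x)=(s\log x-1)x^{-s-1}\sim v_xx^{-s}$, the mean value theorem gives $w_k\sim g(k)-g(k+N)$. These differences are eventually positive, and they telescope. If $k_0$ is the first epoch not smaller than $ci$, then

$$\sum_{k\ge ci}w_k\sim g(k_0)\sim g(ci)\sim c^{-s}g(i).\qquad∎$$
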